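# On the Optimal Error Rate of Stochastic Block Model with Designed Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Knowing that two communities have equal size amounts to knowing one function of the labels. We ask which function with at most $M$ values helps exact recovery the most. For the two-community stochastic block model with node features and $M=n^{R+o(1)}$, we determine the optimal error exponent at every rate $R$, for both dense and sparse graphs. When a sparse graph is above its own recovery threshold, the exponent is $R+(\lfloor R\rfloor+1)\mu$, where $\mu$ is the exponent under the equal size constraint alone. It therefore jumps at every positive integer. Between the jumps, for equal communities with informative features, we find the minimum error probability over all functions up to a factor $1+o(1)$. The limits for sparse graphs are attained in polynomial time.**

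## I. Introduction

Side information in community detection is usually local: each node carries features that depend on its own label. Zhao, Sima and Huang [1] studied the stochastic block model (SBM) with edge probabilities $a\log n/n$ and $b\log n/n$, and with $\gamma\log n$ features per node drawn from $p_0$ or $p_1$. For communities of equal size, and under a condition on $a,b$, they showed that the error probability of exact recovery is $n^{-\mu+o(1)}$, where
$$\mu=\gamma D_{1/2}(p_0\|p_1)+(\sqrt a-\sqrt b)^2-2 .$$

Their model also contains global side information, since the decoder knows the value of $\sum_iY_i$. This makes it impossible to mislabel a single node. The dominant error becomes a swap of two nodes, which is why the Rényi divergence of order $\frac12$ appears. But the sum is only one function of the labels. If we may choose any function with at most $M$ values, how small can the error probability be?

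We answer this question for $M$ polynomial in $n$. Suppose $M=n^{R+o(1)}$ and $(\sqrt a-\sqrt b)^2>2$. Then the best exponent is
$$R+(\lfloor R\rfloor+1)\mu .$$
Thus a message of $\log_2n+O(1)$ bits for the whole network raises the exponent from $\mu$ to $2\mu+1$. Obtaining the same gain from features takes order $n\log n$ additional samples. We also find the exponent in the rest of the region above the recovery threshold. There the dominant error can involve arbitrarily many more nodes than the smallest error that the message fails to detect.

Section II discusses earlier work, and Section III sets up the problem. Sections IV and V treat dense and sparse graphs, and Section VI concludes.

Throughout, logarithms are natural, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. We write $\mathrm{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean or spectral norm, and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. The Rényi divergence of order $\frac12$ is $D_{1/2}(P\|Q)=-2\log\sum_x\sqrt{P(x)Q(x)}$.

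## II. Related Works

The exact recovery threshold of the two-community SBM was found in [2], [3]. Thresholds with node features were obtained in [4], [5], and more recently in [6], [7]. By [8], the equal size constraint does not move the threshold. Adaptive queries of individual labels were studied in [9]. These works determine when the error tends to zero. The closest work to ours is [1], which determines how fast it does so for one fixed global constraint. Its exponents are the case $R=0$ of ours. We know of no earlier result that optimizes over the constraint.

Our question is a Slepian–Wolf problem [10] in which the decoder observes a graph. For memoryless sources and messages of linear length, error exponents were studied by Gallager [11] and Csiszár [12], and the classical bounds meet only on a range of rates. Here the message has logarithmic length, and we obtain matching bounds at all rates.

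Several of our tools are known. Power sums as checks go back to BCH codes and to the constant weight codes of Graham and Sloane [13]. Raising a union bound to a power is Gallager's method. Spectral initialization followed by local refinement is standard [14]. The small test set in Lemma 4 comes from [2], and the final counting argument is of Johnson type.

The main issue is the converse, which must cover every function of the labels. Counting shows that many nearby labelings share a message, but the corresponding error events may overlap heavily. This is a familiar obstacle in channel coding [15]. We avoid it by letting the observations select a set of indistinguishable nodes. By symmetry this set is uniformly distributed, whatever the function is.

## III. Mathematical Models

We use the SBM with side information (SBMSI) of [1], with either of the two priors discussed there.

**Definition 1 (SBMSI).** *Let $n$ be even and $0<q<p<1$. Let $p_0,p_1$ be strictly positive distributions on a finite set $\mathcal X$.*

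1. *The labeling $Y$ is uniform on $\{y\in\{\pm1\}^n:\sum_iy_i=0\}$ (equal size) or on $\{\pm1\}^n$ (equal probability).*
2. *The edge indicator $Z_{ij}$ is $\mathrm{Bern}(p)$ if $Y_i=Y_j$ and $\mathrm{Bern}(q)$ otherwise.*
3. *The features $X_{i1},\dots,X_{im}$ have law $p_0$ if $Y_i=1$ and $p_1$ otherwise.*

*All edges and features are independent given $Y$.*

The parameters are known to the decoder. Unless a prior is specified, our results hold for both.

**Definition 2 (Helper).** *A helper of size $M$ is a map $h:\{\pm1\}^n\to[M]$. Its error probability, and the optimal error probability, are*
$$P_e(h)=\min_{\hat Y}P\big(\hat Y(Z,X,h(Y))\ne Y\big),\qquad P_e^*=\min_hP_e(h). \tag{1}$$
*A sequence $M=M_n$ has rate $R\ge0$ if $\log M/\log n\to R$ and $M/n^{\lfloor R\rfloor}\to\infty$.*

The last condition matters only for integer $R$, where it selects the right side of the jump. We may draw $h$ at random and reveal it to the decoder, since some draw is at least as good as the average.

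We consider two regimes, with constants $\gamma\ge0$ and $a>b>0$:

1. dense SBMSI: $p,q$ are constant and $m=\lfloor\gamma n\rfloor$;
2. sparse SBMSI: $p=a\log n/n$, $q=b\log n/n$ and $m=\lfloor\gamma\log n\rfloor$.

The features are *informative* if $\gamma>0$ and $p_0\ne p_1$.

Let $y$ be the true labeling, with communities $V_+$ and $V_-$. We call $y$ *nearly balanced* if $|\sum_iy_i|\le n^{2/3}$. Under either prior, this fails with probability at most $e^{-\Omega(n^{1/3})}$. For $D\subset[n]$, let $y^D$ be $y$ with the labels in $D$ reversed. The set $D$ is a *$k$-swap* if it has exactly $k$ nodes in each community.

To express likelihood ratios, put
$$\lambda=\log\frac{p(1-q)}{q(1-p)},\qquad B_{ij}=\lambda Z_{ij}+\log\frac{1-p}{1-q}\ \ (i\neq j),\qquad f_i=\sum_{j=1}^m\log\frac{p_0(X_{ij})}{p_1(X_{ij})},$$
and $B_{ii}=0$. For every node $i$, define
$$W_i^D=-y_i\Big(f_i+\sum_{j\notin D}B_{ij}y_j\Big). \tag{2}$$
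Then
$$\Delta(D):=\log\frac{P(X,Z\mid y^D)}{P(X,Z\mid y)}=\sum_{i\in D}W_i^D, \tag{3}$$
and the summands are independent given $Y=y$.

## IV. Error Exponent for Dense SBMSI with a Helper

**Theorem 1.** *In dense SBMSI, if $M$ has rate $R$, then*
$$-\lim_{n\to\infty}\frac1n\log P_e^*=(\lfloor R\rfloor+1)\Big(\gamma D_{1/2}(p_0\|p_1)+D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\Big). \tag{4}$$

The exponent is a staircase whose step height is the exponent in Theorem 1 of [1]. Each additional $\log_2n$ bits reduce the error by a factor exponential in $n$, while the fractional part of the rate has no effect at this scale.

### A. Proof of Theorem 1

We first give a construction and a lower bound. Both are used again in Section V.

Fix integers $r\ge0$ and $M'\ge1$, and a prime $\ell\in[2n,4n]$. Draw distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_\ell$ uniformly. Independently, draw i.i.d. uniform $\beta_1,\dots,\beta_n\in\mathbb Z_{M'}$. Define
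$$g(y)=\sum_{i:\,y_i=1}\big(\alpha_i,\alpha_i^2,\dots,\alpha_i^r,\beta_i\big)\in\mathbb F_\ell^r\times\mathbb Z_{M'}. \tag{5}$$

**Lemma 1.** *Let $D$ be a $k$-swap of $y$, where $k\geq1$ and $r$ are fixed and $n$ is large. If $k\le r$, then $g(y^D)\ne g(y)$. If $k>r$, then*
$$P\big(g(y^D)=g(y)\big)\le\frac{1+o(1)}{\ell^rM'}.$$

*Proof.* Equality requires the sets $\{\alpha_i:i\in D\cap V_+\}$ and $\{\alpha_i:i\in D\cap V_-\}$ to have the same first $r$ power sums. If $k\le r$, Newton's identities force these sets to coincide, but they are disjoint.

Let $k>r$. Weil's bound [16, Theorem 5.38] states that $|\sum_{x\in\mathbb F_\ell}e^{2\pi\mathrm i\varphi(x)/\ell}|\le(d-1)\sqrt\ell$ for every polynomial $\varphi$ over $\mathbb F_\ell$ of degree $1\le d<\ell$. If the $2k$ elements were i.i.d. uniform, the power sums would agree with probability
$$\ell^{-r}\sum_{c\in\mathbb F_\ell^r}\Big|\frac1\ell\sum_xe^{2\pi\mathrm i(c_1x+\dots+c_rx^r)/\ell}\Big|^{2k}\le\ell^{-r}+r^{2k}\ell^{-k}=(1+o(1))\ell^{-r}.$$
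Conditioning on their being distinct costs a factor $1+o(1)$. The last coordinates of $g(y)$ and $g(y^D)$ agree, independently, with probability $1/M'$. □

For a constant $L$, take $r=\lfloor R\rfloor$ and $M'=\lfloor M/(L2^L\ell^r)\rfloor$. Then
$$h_L(y)=\big(g(y),\ |V_+|\bmod L,\ y_1,\dots,y_L\big) \tag{6}$$
takes at most $M$ values. Suppose $D\ne\emptyset$ and $h_L(y^D)=h_L(y)$. The set $D$ avoids $[L]$, and $|D\cap V_+|\equiv|D\cap V_-|\pmod L$. Together with Lemma 1, this gives
$$|D|\le n-L,\qquad\text{and if }|D|<L\text{, then }D\text{ is a }k\text{-swap with }k>R. \tag{7}$$

For the lower bound, call $T\subset[n]$ a *$(t,N)$-clone set* if:

- it has $t$ nodes in $V_+$ and $N$ nodes in $V_-$;
- it contains no edge;
- all its nodes have the same empirical feature distribution, the same number of neighbors in $V_+$, and the same number of neighbors in $V_-$.

For any swap $D\subset T$, the bracket in (2) is the same for all $i\in D$. Hence $\Delta(D)=0$. Let $\mathcal C_{t,N}$ be the event that a $(t,N)$-clone set exists.

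**Lemma 2.** *Let $Y$ be uniform on the labelings with given community sizes $n_+,n_-$. If $1\le t\le N$ and $\binom{n_-}{t}\ge2M$, then every helper of size $M$ satisfies*
$$P_e(h)\ge\frac1{8(t+1)}\min\Big\{1,\frac1M\binom Nt\Big\}P(\mathcal C_{t,N}). \tag{8}$$
*The same holds with the communities exchanged.*

*Proof.* On $\mathcal C_{t,N}$, choose a clone set $T$ uniformly at random. The law of $(Y,Z,X)$ is invariant under permutations of the nodes. So, given $\mathcal C_{t,N}$, the pair $(Y,T)$ is uniform among all pairs in which $T$ has $t$ positive and $N$ negative nodes.

Call $Y^D$ a *partner* if $D\subset T$ is a nonempty swap and $h(Y^D)=h(Y)$. A partner has the same posterior probability as $Y$. Consider, for given observations, the labelings whose posterior probability equals that of another labeling. Any single output carries at most half of their total mass. Therefore
$$P_e(h)\ge\tfrac12\,\psi_N\,P(\mathcal C_{t,N}),$$
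where $\psi_N$ is the probability that a uniform pair $(Y,T)$ has a partner.

Let $N_0$ be the least integer with $\binom{N_0}t\ge2M$. Then $t<N_0\le n_-$ and
$$\binom{N_0}t=\frac{N_0}{N_0-t}\binom{N_0-1}t\le2(t+1)M.$$

Suppose $N\ge N_0$. Given $T$ and the labels outside $T$, the labeling is uniform over $\binom{N+t}t\ge2M$ possibilities. At most $M$ of these have a value of $h$ shared with no other possibility. Thus $\psi_N\ge\frac12$.

Suppose $N<N_0$. Generate $T$ by first drawing a set with $t$ positive and $N_0$ negative nodes, and then keeping $N$ of the negative nodes at random. With probability at least $\frac12$, the larger set gives a partner. Fix one. It changes at most $t$ negative nodes, and all of these are kept with probability at least $\binom Nt/\binom{N_0}t$. Thus $\psi_N\ge\binom Nt/(4(t+1)M)$, and (8) follows. □

Under the equal probability prior, we apply Lemma 2 after revealing the community sizes to the decoder and restricting to nearly balanced sizes. This loses a factor $1-o(1)$.

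*Proof of Theorem 1.* Put $t=\lfloor R\rfloor+1$. Write $D_X=D_{1/2}(p_0\|p_1)$ and $D_Z=D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))$.

For the upper bound, use $h_{2t}$ and output the most likely labeling with the received message. By (7), every competitor $y^D$ has $2t\le|D|\le n-2t$. Also,
$$P(\Delta(D)\ge0)\le\mathbb Ee^{\Delta(D)/2}=\exp\Big(-\tfrac12m|D|D_X-\tfrac12|D|(n-|D|)D_Z\Big).$$
Grouping the sets by $d=\min\{|D|,n-|D|\}$ gives
$$P_e^*\le2e^{-tmD_X}\sum_{d=2t}^{n/2}\exp\Big(d\log n-\tfrac12d(n-d)D_Z\Big).$$
The exponent is convex in $d$, and its value at $d=n/2$ is $-\Theta(n^2)$. For large $n$ it is therefore largest at $d=2t$. Hence $P_e^*\le e^{-tn(\gamma D_X+D_Z)+o(n)}$.

For the lower bound, let $\bar p\propto\sqrt{p_0p_1}$ and $\nu=\sqrt{pq}/(\sqrt{pq}+\sqrt{(1-p)(1-q)})$. Then
$$D(\bar p\|p_0)+D(\bar p\|p_1)=D_X,\qquad D(\mathrm{Bern}(\nu)\|\mathrm{Bern}(p))+D(\mathrm{Bern}(\nu)\|\mathrm{Bern}(q))=D_Z.$$
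Fix $t$ nodes of each community, and fix a type closest to $\bar p$. Require that the chosen nodes span no edge, that each has this feature type, and that each has $\lfloor\nu n/2\rfloor$ neighbors in each community. They then form a $(t,t)$-clone set. By the method of types, this event has probability $e^{-tn(\gamma D_X+D_Z)+o(n)}$.

Since $t>R$, Lemma 2 applies with $N=t$. Its prefactor is $e^{-o(n)}$, which proves (4). □

## V. Error Rate for Sparse SBMSI with a Helper

For $s\in[0,1]$, define
$$J(s)=\frac12\big(a+b-a^{1-s}b^s-a^sb^{1-s}\big)-\gamma\log\sum_xp_0^{1-s}(x)p_1^s(x). \tag{9}$$
This function is smooth and strictly concave, and it vanishes at $0$ and $1$. Let $s^*$ be its maximizer and $J^*=J(s^*)$. The recovery threshold without a helper is $J^*=1$ [4], [8]. Note that $\mu=2J(\frac12)-2$.

**Theorem 2.** *In sparse SBMSI, let $M$ have rate $R$. If $J^*>1$, then*
$$-\lim_{n\to\infty}\frac{\log P_e^*}{\log n}=E(R):=\min_{t\in\mathbb Z,\ t>R}E_t(R), \tag{10}$$
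*where*
$$E_t(R)=\max_{0\le s\le1}\frac{t\,(J(s)-1)+R\min\{s,1-s\}}{\max\{s,1-s\}}. \tag{11}$$
*The exponent is attained by a randomly drawn helper and a decoder that both run in polynomial time. If $J^*<1$, the limit is $0$ for every $R$.*

The index $t$ counts the swapped pairs in an error. The minimum in (10) exists because $E_t(R)\ge t(J^*-1)$. In a large parameter region it has a closed form.

**Corollary 1.** *If $|J'(\frac12)|<\mu$, then*
$$E(R)=R+(\lfloor R\rfloor+1)\mu. \tag{12}$$
*The hypothesis holds for all $\gamma,p_0,p_1$ when $(\sqrt a-\sqrt b)^2>2$.*

*Proof.* The hypothesis gives $\mu>0$, so $J^*>1$. By concavity,
$$J(s)-1\le\tfrac\mu2+\mu|s-\tfrac12|=\mu\max\{s,1-s\}.$$
Hence the ratio in (11) is at most $t\mu+R$, with equality at $s=\frac12$.

For the second claim, the graph term in (9) has zero derivative at $\frac12$. The feature term is concave and vanishes at both endpoints. So the absolute value of its derivative at $\frac12$ is at most twice its value there. Thus $|J'(\frac12)|\le\gamma D_{1/2}(p_0\|p_1)<\mu$. □

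Outside this region, the minimum over $t$ is needed. Fix $R>0$, and let the parameters approach a point with $J^*=1$ and $s^*<\frac12$ from the side $J^*>1$. At the limit point, $E_t(R)$ tends to $Rs^*/(1-s^*)$ as $t\to\infty$. It is strictly larger for each finite $t$, since the ratio in (11) has positive derivative at $s^*$. By continuity, $E(R)$ tends to $Rs^*/(1-s^*)>0$, and the minimizing $t$ tends to infinity. Near such a point, the dominant error exchanges a large number of nodes.

The proofs of Theorems 1 and 2 only need $M/n^{\lfloor R\rfloor}$ to exceed a constant. In particular, a bounded number of bits about i.i.d. labels attains $E(0)$. By the converse, the equal size constraint cannot give more.

We next sharpen (12) to an asymptotic equality. For a $k$-swap $D$ of a balanced labeling, let
$$\pi_k=P(\Delta(D)>0)+\tfrac12P(\Delta(D)=0).$$
This is the error probability of the likelihood ratio test between two fixed labelings.

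**Theorem 3.** *Consider sparse SBMSI with equal size, informative features and $|J'(\frac12)|<\mu$. Let $t\ge1$ be an integer, and suppose $M=\omega(n^{t-1})$ and $M=o(n^t)$. Then*
$$P_e^*=(1+o(1))\,\frac1M\binom{n/2}{t}^2\pi_t. \tag{13}$$
*The helper (5) with a polynomial-time decoder attains (13).*

Between two consecutive powers of $n$, one more bit therefore halves the optimal error asymptotically. No function of the labels improves on (5), even by a constant factor.

### A. Proof of Theorem 2

Condition on a nearly balanced $y$. For a pair of nodes in the same community,
$$\mathbb Ee^{-sB_{ij}}=p^{1-s}q^s+(1-p)^{1-s}(1-q)^s=1-\frac{\log n}n\big((1-s)a+sb-a^{1-s}b^s+o(1)\big).$$
For a pair in different communities, $\mathbb Ee^{sB_{ij}}$ has the same form with $a,b$ exchanged. Multiplying over edges and features gives, for $|D|$ bounded,
$$\mathbb Ee^{sW_i^D}=\begin{cases}n^{-J(s)+o(1)},&y_i=1,\\ n^{-J(1-s)+o(1)},&y_i=-1.\end{cases} \tag{14}$$
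The entries of $B$ are bounded. Hence $W_i^D-W_i^{D'}=O(1)$ whenever $|D|$ and $|D'|$ are bounded.

The next lemma reduces decoding to a search over polynomially many labelings.

**Lemma 3.** *Let $J^*>1$ and $A>0$. There are a constant $L_0$ and a polynomial-time estimator $\tilde y(Z,X)$ such that, with probability $1-O(n^{-A})$, the vector $\tilde y$ is within distance $L_0$ of $y$ or of $-y$. If the features are informative, the conclusion holds with $y$ itself.*

*Proof.* Let $\delta=(J^*-1)/2$, and call node $i$ *weak* if $W_i^\emptyset\ge-\delta\log n$. Fix a set $D$ of constant size $k_1$. If all its nodes are weak, then the independent variables $W_i^D$, $i\in D$, are all at least $-\delta\log n-O(1)$. Apply Chernoff's bound and (14), with $s^*$ on $V_+$ and $1-s^*$ on $V_-$. This event has probability at most $n^{-k_1(J^*-\delta)+o(1)}$. A union bound shows that $k_1$ weak nodes exist with probability at most $n^{-k_1\delta+o(1)}$. Choose $k_1>A/\delta$.

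We also use [17, Theorem 5.2]. Suppose a graph has independent edges with probabilities at most $d/n$, where $d\ge c_0\log n$. Then $\|Z-\mathbb EZ\|\le C(A,c_0)\sqrt d$ with probability at least $1-n^{-A}$. We may therefore assume that there are fewer than $k_1$ weak nodes and that
$$\|B-\mathbb EB\|=O(\sqrt{\log n}).$$

*Initialization.* We have $\mathbb EB=\kappa yy^{\mathsf T}+\kappa'\mathbf 1\mathbf 1^{\mathsf T}-(\kappa+\kappa')I$, where
$$\kappa=\frac{\lambda(p-q)}2=\Theta\Big(\frac{\log n}n\Big),\qquad\kappa'=\frac{\lambda(p+q)}2+\log\frac{1-p}{1-q}=O\Big(\frac{\log n}n\Big).$$
By the Davis–Kahan theorem, the leading unit eigenvector of $B-\kappa'\mathbf 1\mathbf 1^{\mathsf T}$ is within $O(1/\sqrt{\log n})$ of $\pm y/\sqrt n$. Its sign vector $w$ differs from $y$ or from $-y$ in $O(n/\log n)$ places. Replace $w$ by $-w$ if $\sum_iw_if_i<0$.

Suppose the features are informative. Hoeffding's inequality gives $\sum_iy_if_i=\Omega(n\log n)$ except with probability $e^{-\Omega(n)}$. Since $|f_i|=O(\log n)$, the vector $w$ is now close to $y$. If the features are not informative, then $f=0$, and the assumed events are unchanged by $y\mapsto-y$. In that case we rename so that $w$ is close to $y$.

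*Refinement.* Update all coordinates simultaneously by $w_i\leftarrow\operatorname{sign}(f_i+(Bw)_i)$. Suppose $w$ has $e=O(n/\log n)$ errors before the update. We have
$$y_i\big(f_i+(Bw)_i\big)=-W_i^\emptyset+y_i\big(B(w-y)\big)_i,$$
and each entry of $(\mathbb EB)(w-y)$ is $O(1)$. So a node that is wrong after the update is either weak or satisfies
$$\big|\big((B-\mathbb EB)(w-y)\big)_i\big|\ge\tfrac\delta2\log n.$$
Since $\|(B-\mathbb EB)(w-y)\|^2=O(e\log n)$, only $O(e/\log n)$ nodes are of the second kind. Thus at most $k_1+e/2$ errors remain. After $\lceil\log_2n\rceil$ updates, at most $L_0=2k_1+1$ remain. □

For the converse, define
$$u(s)=J(s)-sJ'(s),\qquad v(s)=J(s)+(1-s)J'(s).$$
These satisfy $(1-s)u+sv=J$.

**Lemma 4.** *If $M\le n^{R+o(1)}$, then for every $s\in(0,1)$ and every integer $t>R$,*
$$P_e^*\ge n^{-t(u(s)-1)^+-(R+t(v(s)-1))^+-o(1)}. \tag{15}$$

*Proof.* Put $a_s=a^{1-s}b^s$, $b_s=a^sb^{1-s}$ and $p_s\propto p_0^{1-s}p_1^s$. Fix a type closest to $p_s$. Fix also a set $H$ with $\lfloor n/\log^2n\rfloor$ nodes from each community. *Mark* a node of $H$ if it has this feature type, exactly $\lfloor\frac12a_s\log n\rfloor$ neighbors in $V_+\setminus H$, and exactly $\lfloor\frac12b_s\log n\rfloor$ neighbors in $V_-\setminus H$. The marks are independent of each other and of the edges inside $H$.

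By Stirling's formula, a positive node is marked with probability $n^{-u(s)+o(1)}$, because
$$\gamma D(p_s\|p_0)+\frac12\Big(a-a_s+a_s\log\frac{a_s}a\Big)+\frac12\Big(b-b_s+b_s\log\frac{b_s}b\Big)=u(s).$$
A negative node is marked with probability $n^{-v(s)+o(1)}$, because
$$\gamma D(p_s\|p_1)+\frac12\Big(b-a_s+a_s\log\frac{a_s}b\Big)+\frac12\Big(a-b_s+b_s\log\frac{b_s}a\Big)=v(s).$$
In particular, at least $t$ positive nodes are marked with probability at least $n^{-t(u-1)^+-o(1)}$.

Given the marks, each node of $H$ has a neighbor in $H$ with probability at most $p|H|=o(1)$. Marked nodes with no such neighbor form a clone set. There are two cases.

If $v\ge1$, take $N=t$. At least $t$ negative nodes are marked with probability at least $n^{-t(v-1)-o(1)}$. Any $2t$ selected marked nodes have no neighbors in $H$ with probability $1-o(1)$. Hence
$$P(\mathcal C_{t,t})\ge n^{-t(u-1)^+-t(v-1)-o(1)}.$$

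If $v<1$, the expected number of marked negative nodes is $\Lambda=n^{1-v+o(1)}$. Take $N=\lfloor\Lambda/4\rfloor$. With probability $1-o(1)$, at least $2N$ negative nodes are marked. By Markov's inequality, with probability $1-o(1)$ at least half of them have no neighbor in $H$. Hence
$$P(\mathcal C_{t,N})\ge n^{-t(u-1)^+-o(1)},\qquad\binom Nt=n^{t(1-v)+o(1)}.$$

Since $t>R$, Lemma 2 applies in both cases and gives (15). □

*Proof of Theorem 2.* We begin with the lower bound on $P_e^*$. Note that $u(s^*)=v(s^*)=J^*$. If $J^*<1$, then (15) with $s=s^*$ and $t$ large gives $P_e^*\ge n^{-o(1)}$.

Let $J^*>1$ and fix $t>R$. Exchanging the communities replaces $J(s)$ by $J(1-s)$ and leaves (11) unchanged. So we may assume $s^*\le\frac12$. Since $u'=-sJ''\ge0$, we have $u>1$ on $[s^*,\frac12]$.

If $R+t(v(\frac12)-1)\ge0$, take $s=\frac12$ in (15). The resulting exponent is $R+t\mu$, which is the ratio in (11) at $s=\frac12$.

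Otherwise, $R+t(v(s)-1)$ is positive at $s^*$ and negative at $\frac12$. Take a point $s\in(s^*,\frac12)$ where it vanishes. The exponent in (15) is then
$$t(u-1)=\frac{t(J(s)-1)-st(v-1)}{1-s}=\frac{t(J(s)-1)+sR}{1-s}.$$
In both cases $P_e^*\ge n^{-E_t(R)-o(1)}$. Taking the minimizing $t$ proves the lower bound.

For the upper bound, apply Lemma 3 with $A=E(R)+1$, and use $h_L$ with $L=2L_0+1$. The decoder lists all labelings within distance $L_0$ of $\tilde y$ or $-\tilde y$. Among those with the received message, it outputs the most likely one. This takes polynomial time.

Suppose $y$ is on the list. Every other member is $y^D$ with $|D|<L$ or $|D|>n-L$. By (7), an error requires the following event $F_k$ for some $R<k<L/2$: there is a $k$-swap $D$ with $h_L(y^D)=h_L(y)$ and $\Delta(D)\ge0$.

Fix $k$ and $s\in[0,\frac12]$. Write $D=S\cup S'$ with $S\subset V_+$ and $S'\subset V_-$. By (3),
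$$\Delta(D)=U_S+\sum_{i\in S'}W_i^D+O(1),\qquad U_S:=\sum_{i\in S}W_i^S.$$
The variable $U_S$ involves only the features of $S$ and edges incident to $S$. The sum over $S'$ involves none of these. Thus (14) gives
$$P(\Delta(D)\ge0\mid U_S)\le e^{(1-s)U_S}\,n^{-kJ(s)+o(1)}.$$
By Lemma 1, the two messages agree with probability $O(1/M)$, independently of $(Z,X)$. Given $U_S$, the probability that some $S'$ completes $S$ to a witness of $F_k$ is therefore at most
$$\min\big\{1,\ e^{(1-s)U_S}\,n^{k-R-kJ(s)+o(1)}\big\}.$$
Apply $\min\{1,x\}\le x^\rho$ with $\rho=s/(1-s)\le1$. Taking expectations by (14) and summing over the at most $n^k$ sets $S$, we obtain
$$P(F_k)\le n^{k-kJ(s)+\rho(k-R-kJ(s))+o(1)}=n^{-\frac{k(J(s)-1)+sR}{1-s}+o(1)}.$$
Exchanging the roles of $S$ and $S'$ gives the ratio in (11) for $s\ge\frac12$. Hence $P(F_k)\le n^{-E_k(R)+o(1)}$. Summing over the boundedly many $k$ proves (10). □

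### B. Proof of Theorem 3

Let $Q_k=\binom{n/2}k^2\pi_k$. For a $k$-swap $D$, (14) gives $P(\Delta(D)\ge0)\le n^{-2kJ(1/2)+o(1)}$. For a matching lower bound, take $s=\frac12$ and $H\supset D$ in the proof of Lemma 4. With probability $n^{-k(u+v)+o(1)}=n^{-2kJ(1/2)+o(1)}$, all nodes of $D$ are marked and have no neighbor in $H$, so that $\Delta(D)=0$. Therefore, for fixed $k$,
$$\pi_k=n^{-2kJ(1/2)+o(1)},\qquad Q_k=n^{-k\mu+o(1)}. \tag{16}$$

The converse rests on the fact that a swap which competes with the truth is almost always the only such swap of its size.

**Lemma 5.** *Suppose $|J'(\frac12)|<\mu$, and let $D$ be a $k$-swap with $k$ fixed. Then*
$$P\big(\Delta(D)\ge0\text{ and }\Delta(D')\ge0\text{ for some }k\text{-swap }D'\ne D\big)=o(\pi_k).$$

*Proof.* Put $\xi=-J'(\frac12)$, $\delta=(\mu-|\xi|)/2$ and $\eta=\delta/(2k)$. For every node, let $\overline W_i=W_i^D-y_i\xi\log n$. The labels in a swap sum to zero, so
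$$\Delta(D)=\sum_{i\in D}\overline W_i,\qquad\Delta(D')=\sum_{i\in D'}\overline W_i+O(1).$$
Expanding $J$ at $\frac12$ in (14) gives, for fixed small $\theta\ge0$,
$$\mathbb Ee^{(1/2+\theta)\overline W_i}=n^{-J(1/2)-y_i\xi/2+O(\theta^2)+o(1)}.$$

For $i\in D$, it follows that
$$P\big(\Delta(D)\ge0,\ \overline W_i\ge\eta\log n\big)\le n^{-\theta\eta}\,\mathbb Ee^{\Delta(D)/2+\theta\overline W_i}=n^{-2kJ(1/2)-\theta\eta+O(\theta^2)+o(1)}.$$
By (16), this is $o(\pi_k)$ if $\theta>0$ is small enough.

For $i\notin D$, the case $\theta=0$ gives
$$P(\overline W_i\ge-\delta\log n)\le n^{-J(1/2)+|\xi|/2+\delta/2+o(1)}=n^{-1-\delta/2+o(1)}.$$
This event is independent of $\Delta(D)$. So the probability that $\Delta(D)\ge0$ and the event occurs for some $i\notin D$ is also $o(\pi_k)$.

Outside these exceptional events, $\Delta(D)\ge0$ implies $\overline W_i<\eta\log n$ on $D$ and $\overline W_i<-\delta\log n$ off $D$. Every other $k$-swap $D'$ contains a node off $D$. Hence, for large $n$,
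$$\Delta(D')\le\big((2k-1)\eta-\delta\big)\log n+O(1)<0.\qquad\square$$

*Proof of Theorem 3.* For the upper bound, use $g$ with $r=t-1$ and $M'=\lfloor M/\ell^r\rfloor$. Then $\ell^rM'=(1-o(1))M$. Apply Lemma 3 with $A=t\mu+t+1$. Among the balanced labelings within distance $L_0$ of $\tilde y$ that have the received message, output the most likely, breaking ties uniformly.

If $y$ is on this list, every competitor is a $k$-swap with $k\le L_0$. When $j$ competitors tie with $y$ and none beats it, the error probability is $j/(j+1)\le j/2$. Ties may thus be counted with weight $\frac12$ in the union bound. Lemma 1 and (16) give
$$P_e^*\le O(n^{-A})+\frac{1+o(1)}M\sum_{t\le k\le L_0}Q_k\le(1+o(1))\frac{Q_t}M.$$

For the lower bound, fix any helper $h$. Let $\chi_k$ be the probability that $h(Y^D)=h(Y)$ when $D$ is a uniform $k$-swap of $Y$. Maximum likelihood among the balanced labelings with the received message, with uniform tie-breaking, is an optimal decoder. If $h(Y^D)=h(Y)$, it errs surely when $\Delta(D)>0$, and with probability at least $\frac12$ when $\Delta(D)=0$.

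For fixed $k$, the events "$D$ is the only $k$-swap with $\Delta(D)\ge0$" are disjoint. They do not involve $h$, and by symmetry the estimate of Lemma 5 is the same for all $y$ and $D$. Summing over the swaps with $h(Y^D)=h(Y)$ and averaging over $Y$ gives
$$P_e(h)\ge(1-o(1))\,\chi_kQ_k, \tag{17}$$
uniformly in $h$.

It remains to show that some $\chi_k$ with $k\le t$ is large. Form $Y^\circ$ from $Y$ by reversing $t$ uniformly chosen positive labels. Then form $Y'$ from $Y^\circ$ by reversing $t$ uniformly chosen negative labels. Given $Y^\circ$, the labelings $Y$ and $Y'$ are independent and uniform on the same set of size $\binom{n/2+t}t$. The Cauchy–Schwarz inequality gives $P(h(Y)=h(Y'))\ge1/M$.

Conditioned on $\mathrm{dist}(Y,Y')=2k$, the labeling $Y$ is still uniform and $Y'$ is a uniform $k$-swap of it. Also $P(Y'=Y)=\binom{n/2+t}t^{-1}$. Since $M=o(n^t)$, we conclude that
$$\max_{1\le k\le t}\chi_k\ge\frac1M-\binom{n/2+t}t^{-1}=\frac{1-o(1)}M.$$
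By (16), $Q_k\ge Q_t$ for all $k\le t$ and large $n$. Now (17) gives $P_e(h)\ge(1-o(1))Q_t/M$, which proves (13). □

Inequality (17) also shows that the algebraic part of the helper is necessary. A uniformly random map has $\mathbb E\chi_1=1/M$, so its average error is at least $n^{-R-\mu-o(1)}$. Random binning is therefore strictly suboptimal at every rate $R\ge1$.

## VI. Conclusion

We treated the equal size constraint as one message about the labels and optimized over all messages of logarithmic length. The optimal exponent is a staircase for dense graphs and is given by (10) for sparse graphs. In the setting of Theorem 3, power sums together with a random checksum are optimal including the leading constant.

The boundary $J^*=1$ and the transition windows $M=\Theta(n^t)$ are not resolved here. An extension to more communities would involve nonbinary codes of fixed distance, whose optimal redundancy is not known in general [18].
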